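\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\con}{\mathrm{con}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\ec}{\mathrm{ec}}
\newcommand{\mcw}{\mathrm{mcw}}
\newcommand{\bw}{\mathrm{bw}}

\title{The costs of pairwise tensor contraction, one wire at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of O'Gorman's formulas for the time, space, and parallel
time needed to contract a tensor network by pairwise, schoolbook matrix
multiplications. The proof rests on one fact: each index of a matrix product
occurs on exactly two of its three matrices. This forces each wire of the
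network to trace a path through the computation, and it also gives the factor
$3/2$ in the time exponent. No cuts, intermediate networks, or results on graph
width are needed. The printed statement requires two corrections, a dropped
factor of $n$ and a convention about cutwidth, and we show that both are
necessary. The same two-out-of-three count shows that the edge congestion of a
connected, unweighted simple graph of maximum degree $\Delta\ge3$ is exactly the
larger of $\Delta$ and the branchwidth of its line graph.
\end{abstract}

\section{Introduction}

A tensor network is usually evaluated by multiplying its tensors two at a time,
and the cost depends heavily on which pairs are chosen. Markov and
Shi~\cite{MS} related the exponent of the best running time to the treewidth of
the line graph of the network. O'Gorman~\cite{OG} determined the costs
themselves. He placed the tensors at the leaves of a binary \emph{contraction
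tree} and routed each wire along the path between its two tensors. The
\emph{congestion} $\con(x)$ of a node or arc $x$ of the tree is the total weight
of the wires routed through $x$, where the weight of a wire is the logarithm of
its dimension. Minimizing the largest congestion of a node gives the vertex
congestion $\vc(G)$ of the underlying graph, and doing so for arcs gives its edge
congestion $\ec(G)$. His main results are the following.

\begin{theorem}[{\cite[Theorem 1]{OG}}]\label{thm:seq}
Let $(G,\mathcal M)$ be a network of $n\ge2$ tensors with arbitrary bond
dimensions. In the matrix multiplication model of Section~\ref{sec:costs}, with
$T$ ranging over rooted contraction trees:
\begin{enumerate}
\item[(i)] The least time in which the network can be contracted is
$\min_T\sum_{t\in V(T)}2^{\con(t)}$.
\item[(ii)] The least space is $\min_T\mcw(T)$, where $\mcw(T)$ is the directed
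modified cutwidth of $T$ with arc weights $2^{\con(f)}$, each arc being counted
at its two ends as well as between them.
\item[(iii)] The network can be contracted in time $n2^{\vc(G)+1}$ and space
$n2^{\vc(G)+1}$. It can also be contracted in time $n2^{1.5\,\ec(G)+1}$ and
space $n2^{\ec(G)+1}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{OG}}]\label{thm:par}
In the same model, with a processor for each step and free communication, the
least parallel time is
\[
\min_T\ \max_{v\in V(G)}\ \sum_{t\text{ on the path from $v$ to the root}}2^{\con(t)}.
\]
\end{theorem}

Theorem~\ref{thm:seq} departs from the printed statement in two places where the
latter, taken literally, is false. The last two bounds of (iii) are printed
without the factor $n$, and the printed definition of modified cutwidth does not
count an arc at its ends. In both places we follow what the proof in~\cite{OG}
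argues. Remark~\ref{rem:printed} gives a counterexample to the literal
readings.

The existing proofs are elementary, and they proceed one tensor at a time: they
identify the indices of each intermediate tensor with a cut of $G$. O'Gorman
first treats linear contraction orders using two- and three-way cuts. He then
passes to unrooted and to general trees, with procedures for converting between
orders and trees. He quotes Bienstock's inequality
$\vc\le\frac32\ec$~\cite{Bie} for (iii), and proves Theorem~\ref{thm:par} by
induction on a critical path. Dudek, Due\~nas-Osorio, and
Vardi~\cite[Lemma~2 and Theorem~3]{DDV}, extending a result of de Oliveira
Oliveira~\cite{Oli}, give a concise argument by cuts for the rank of the largest
intermediate tensor. Jakes-Schauer, Anekstein, and Wocjan~\cite{JAW} also relate
the nodes of a contraction tree to time and its arcs to space.

We proceed one wire at a time. In the dataflow graph of the computation, the
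tensors that carry a given wire form a subgraph of degree $0$ or $2$ at every
multiplication. In a tree, that leaves only one possibility: the path between
the two ends of the wire. This degree count (Lemma~\ref{lem:path}) covers nodes
and arcs, and all shapes of tree, at once. It replaces the calculations with
cuts, and the same count replaces the appeal to Bienstock's inequality. The
three costs can then be read off the tree, with no induction.

What we contribute is this derivation, since its ingredients are familiar.
Evenbly and Pfeifer~\cite{EP} draw tensors as edges and contractions as
vertices. That a product has the symmetric difference of the index sets of its
factors is standard; see, e.g.,~\cite{ILHAS}. Counting two arcs out of three is
the usual source of the factor $3/2$ between width parameters~\cite{Bie,RS}.
Peak memory for a tree of operations is studied as weighted
pebbling~\cite{Liu}, and our parallel schedule is the latest-start schedule of
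the critical path method~\cite{KW}.

Section~\ref{sec:background} fixes the definitions and Section~\ref{sec:costs}
the cost model. Section~\ref{sec:proof} contains the whole proof of both
theorems. Section~\ref{sec:ext} treats open legs and hyperedges, and lowers the
factor $n$ in the space bounds to a logarithm. Section~\ref{sec:conclusion}
concludes. Appendix~\ref{sec:bw} sharpens the remaining theorem of~\cite{OG},
on branchwidth, to an equality for connected, unweighted simple graphs of
maximum degree at least $3$.

\section{Background}\label{sec:background}

We call the edges of a network \emph{wires}, and the vertices and edges of a
tree \emph{nodes} and \emph{arcs}.

\subsection{Tensor networks}

\begin{definition}[Tensor network]
A \emph{tensor network} $(G,\mathcal M)$ has a loopless graph $G$ with $n\ge2$
vertices. Each wire $e$ is an index that takes $2^{w(e)}$ values, where
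$2^{w(e)}$ is any positive integer. Each vertex $v$ holds an array $M_v$ whose
indices are the wires at $v$. To \emph{contract} the network is to compute its
\emph{value}, the sum of $\prod_vM_v$ over all values of the indices.
\end{definition}

\subsection{Congestion}

\begin{definition}[Contraction tree]
A \emph{contraction tree} of $G$ is a tree whose nodes have degree $1$ or $3$.
It is \emph{unrooted} if its leaves are the vertices of $G$. It is \emph{rooted}
if its leaves are the vertices of $G$ and one more, the root $r$, toward which
all arcs are directed.
\end{definition}

\begin{definition}[Congestion]
The \emph{routing} $P_e$ of a wire $e=\{u,v\}$ is the path in $T$ between $u$
and $v$. For a node or arc $x$, let $\con(x)=\sum_{e:\,x\in P_e}w(e)$. Let
$\vc(T)$ and $\ec(T)$ be the largest congestions of a node and of an arc, and
let $\vc(G)$ and $\ec(G)$ be their minima over $T$.
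\end{definition}

A rooted tree has $2n$ nodes and $2n-1$ arcs. The rooted trees are obtained from
the unrooted ones by subdividing an arc and attaching $r$ there. This changes
neither maximum, so either kind of tree may be used to define $\vc(G)$ and
$\ec(G)$.

\subsection{Cutwidth}

\begin{definition}[Modified cutwidth]
For a rooted contraction tree $T$, let
\begin{equation}\label{eq:mcw}
\mcw(T)=\min_\pi\ \max_i\ \sum_{f=(s,t):\ \pi(s)\le i\le\pi(t)}2^{\con(f)},
\end{equation}
where $\pi$ ranges over the topological orders of $T$, that is, the bijections
$V(T)\to\{1,\dots,2n\}$ that increase along every arc.
\end{definition}

\section{Contraction costs}\label{sec:costs}

We use the model of~\cite[Sections 4 and 5]{OG}. A \emph{program} has three
kinds of step. A \emph{read} brings one tensor $M_v$ into memory. A
\emph{product} consumes any two tensors $A,B$ in memory and produces
\begin{equation}\label{eq:product}
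C_{\mathbf{i}\mathbf{k}}=\sum_{\mathbf j}A_{\mathbf{i}\mathbf{j}}\,B_{\mathbf{j}\mathbf{k}},
\end{equation}
where $\mathbf j$ lists their common indices and $\mathbf i,\mathbf k$ list the
others. Any of the three lists may be empty. Finally, a single \emph{write}
outputs the last tensor. Each $M_v$ is read once, and each tensor read or
produced is consumed by exactly one later step.

The \emph{time} of a step is the product of the dimensions of the distinct
indices occurring in it. For a read or a write this is the size of the tensor,
and for~\eqref{eq:product} it is the number of scalar multiplications. A tensor
occupies \emph{space} equal to its size from the start of the step that produces
it to the end of the step that consumes it. Choosing the program and permuting
entries in memory are free.

A sequential execution does one step at a time, and its space is the largest
amount occupied at any moment. A parallel execution may start a step as soon as
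the steps that supply its inputs have ended.

\section{Contraction programs and trees}\label{sec:proof}

Given a program, draw a node for each step, and for each tensor draw an arc from
the step that produces it to the step that consumes it. Every step except the
write has exactly one outgoing arc, which leads to a later step. The result is
therefore a rooted contraction tree: the reads are the leaves in $V(G)$, the
products are the internal nodes, and the write is the root. Every rooted
contraction tree arises in this way, because any two tensors can be multiplied.
So programs are rooted trees, and their sequential executions are the
topological orders.

\begin{lemma}\label{lem:path}
A wire $e$ occurs as an index in exactly the tensors and steps that lie on its
routing $P_e$. Hence the tensor on an arc $f$ has size $2^{\con(f)}$, and the
step at a node $t$ takes time $2^{\con(t)}$.
\end{lemma}

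\begin{proof}
Let $e=\{u,v\}$, and mark the arcs whose tensors have the index $e$. Each index
in~\eqref{eq:product} occurs on exactly two of $A,B,C$, so each internal node
meets $0$ or $2$ marked arcs. The leaves $u$ and $v$ meet one each, and the other
leaves in $V(G)$ meet none. As $T$ has no cycles, the marked arcs form disjoint
paths whose ends include $u$ and $v$ and lie in $\{u,v,r\}$. Thus they form the
single path $P_e$. A step involves $e$ exactly when it meets a marked arc, that
is, when it lies on $P_e$.
\end{proof}

In particular, every program is correct. The wire $e=\{u,v\}$ is summed just
once, at the node of $P_e$ nearest the root, and both $M_u$ and $M_v$ lie below
that node. By distributivity all the sums can be moved to the front, which gives
the value of the network.

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Execute a tree $T$ in a topological order $\pi$. By Lemma~\ref{lem:path}, the
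time is $\sum_t2^{\con(t)}$. The tensor on an arc $(s,t)$ is in memory during
step $i$ exactly when $\pi(s)\le i\le\pi(t)$, so the space occupied during that
step is the sum in~\eqref{eq:mcw}. The pairs $(T,\pi)$ are all the sequential
executions, so minimizing over them gives (i) and (ii), lower bounds included.

Since $T$ has $2n$ nodes and fewer arcs, the time is at most $n2^{\vc(T)+1}$ and
the space is at most $n2^{\ec(T)+1}$. An arc has no more congestion than either
of its ends, and a leaf has the same congestion as its arc. A routing through an
internal node $t$ uses two of its three arcs $f_1,f_2,f_3$, so
\begin{equation}\label{eq:twothree}
2\,\con(t)=\con(f_1)+\con(f_2)+\con(f_3).
\end{equation}
Hence $\ec(T)\le\vc(T)\le\frac32\ec(T)$. Choosing $T$ to minimize $\vc(T)$, or to
minimize $\ec(T)$, gives the two halves of (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
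Fix $T$. Let $h(t)$ be the sum of $2^{\con(s)}$ over the nodes $s$ on the path
from $t$ to $r$, ends included, and let $H=\max_{v\in V(G)}h(v)$. The steps on
such a path cannot overlap, so by Lemma~\ref{lem:path} every execution of $T$
takes time at least $H$. Conversely, start each step $t$ at time $H-h(t)\ge0$.
Then each step ends exactly when its parent starts, and the root ends at time
$H$. Minimize over $T$.
\end{proof}

\begin{remark}[The printed statement]\label{rem:printed}
Let $G$ be a cycle of length $n\ge5$ with all bond dimensions $2$, so that
$\ec(G)=2$. Without the factor $n$, the last two bounds of (iii) would promise
time $16$ and space $8$. With strict inequalities in~\eqref{eq:mcw}, part (ii)
would promise space at most $4$: go around the cycle, reading each tensor just
before it is used. But the reads alone take time $4n>16$, and the first product
of any program holds three tensors of size at least $4$, which takes space at
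least $12$. So both corrections are forced.

In (i) we sum over rooted trees, as the proof in~\cite{OG} does. The sum over
the corresponding unrooted tree omits only the last product and the write. It is
the exact time if these two steps are not charged separately. This is a natural
convention when the root is attached next to a leaf $v$, since the last product
is then an inner product that can be accumulated while $M_v$ is read.
\end{remark}

\section{Extensions and refinements}\label{sec:ext}

The proof also covers the two generalizations in~\cite[Section 6]{OG}. An
\emph{open leg} at $v$ is an index of $M_v$ alone, which is not summed. It is
treated as a wire from $v$ to $r$. In the proof of Lemma~\ref{lem:path}, the ends
of the marked paths now include $v$ and lie in $\{v,r\}$, so the marked arcs
again form the routing. Both theorems follow, with $\vc$ and $\ec$ taken in the
graph on $V(G)\cup\{r\}$.

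A \emph{hyperedge} is an index shared by two or more tensors, and its routing is
the smallest subtree joining their leaves. A product sums such an index only if
no third tensor, read or unread, still has it. Otherwise it keeps the index,
which amounts to a batch of matrix products. The index thus travels from each of
its leaves toward the root until all these paths have merged, so it occupies
exactly its routing. A routing through an internal node uses at least two arcs
there. Hence~\eqref{eq:twothree} holds with $\le$, which is all that we used.

Although the factor $n$ in the space bounds cannot be deleted, it can be reduced
to a logarithm. We use the evaluation order familiar from register
allocation~\cite{SU}, and for the lower bound the three-branch argument from
graph searching~\cite{Par}.

\begin{proposition}\label{prop:log}
In the model of Section~\ref{sec:costs}, every rooted contraction tree $T$ can be
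executed in space $(\lfloor\log_2n\rfloor+2)\,2^{\ec(T)}$, with no change in
time. There are networks with $\ec(G)\le4$ on which every execution needs space
$\Omega(\log n)$.
\end{proposition}

\begin{proof}
Evaluate $T$ recursively, always finishing the child with more leaves first.
Each tensor that waits in memory during a step $t$ corresponds to an ancestor at
which the path down to $t$ enters the second child. Each such move at least
halves the number of leaves below. So at most $\log_2n$ tensors wait during a
read, which itself uses one. At most $\log_2n-1$ wait during a product, which
uses three. The write uses one.

For the lower bound, let $G$ be the complete ternary tree of height $h\ge1$ with
all bond dimensions $2$. Contract each child subtree fully and then multiply it
into its parent. No tensor has more than four indices, so $\ec(G)\le4$.

We claim that in any order of the reads, some gap between consecutive reads is
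crossed by at least $h$ wires. This is clear for $h=1$. For $h\ge2$, each of the
three child subtrees has a gap crossed by at least $h-1$ of its own wires. Number
the subtrees so that these gaps satisfy $g_1\le g_2\le g_3$. The first subtree
has a vertex before $g_2$ and the third has one after it. The path in $G$ between
these vertices avoids the second subtree and supplies one more wire across
$g_2$.

At that moment the routing of each of the $h$ wires has an arc from a finished
step to an unfinished one. By Lemma~\ref{lem:path}, each is an index of a tensor
in memory. A tensor with $j$ indices has size $2^j\ge j$, so the space is at
least $h=\Omega(\log n)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A contraction tree is the dataflow graph of a program, and a routing is the
trail that one index leaves in it. Once this is seen, the formulas for time,
space, and parallel time are the definitions of those costs. We have not
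addressed the following:
\begin{itemize}
\item Lower bounds outside the model, for example with fast matrix
multiplication, with sliced wires, or for tensors with special structure.
\item Whether the logarithmic factor in Proposition~\ref{prop:log} is still
needed when $\ec(G)$ grows with $n$.
\end{itemize}

\appendix
\section{Edge congestion and the branchwidth of the line graph}\label{sec:bw}

Nothing above depends on this appendix. Let $G$ be a connected simple graph with
unit weights and maximum degree $\Delta\ge3$. A \emph{branch decomposition} of
its line graph $L(G)$ is a tree $D$, with nodes of degree $1$ or $3$, whose
leaves are the pairs of wires that share a vertex. For a wire $e$, let $S_e$ be
the smallest subtree containing all the pairs that contain $e$. The \emph{width}
of $D$ is the largest number of subtrees $S_e$ through one arc, and $\bw(L(G))$
is the least possible width. Theorem~3 of the present paper's source is
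stated in~\cite[Section 3]{OG} as the pair of inequalities
$\bw(L(G))\le\ec(G)\le\bw(L(G))+\lfloor\Delta/3\rfloor$.%
\footnote{We count only the statements headed ``Theorem'' in~\cite{OG}.}

\begin{theorem}
For every connected, unweighted simple graph $G$ of maximum degree $\Delta\ge3$,
\[
\ec(G)=\max\{\Delta,\ \bw(L(G))\}\le\bw(L(G))+\lfloor\Delta/3\rfloor .
\]
\end{theorem}

The first paragraph of the proof follows~\cite{OG}, and the placement of tensors
by the Helly property follows~\cite{HW,OG}. The step that gives equality is to
multiply the best pair out of any three tensors.

\begin{proof}
The arc at a leaf $v$ has congestion $\deg v$, so $\ec(G)\ge\Delta$. In an
optimal unrooted contraction tree, replace each leaf $v$ of degree at least $2$
in $G$ by any binary tree on the pairs of wires at $v$. Then $S_{\{u,v\}}$ lies
within $P_{\{u,v\}}$ and the new trees at $u$ and $v$. An old arc therefore lies
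in at most $\ec(G)$ subtrees, and a new one in at most $\Delta\le\ec(G)$. Pruning
the branches that contain no pair and suppressing nodes of degree $2$ gives
$\bw(L(G))\le\ec(G)$.

Conversely, let $D$ have width $k=\bw(L(G))$, and put $K=\max\{\Delta,k\}$. A
subtree $S_e$ through an internal node uses at least two of its three arcs, so
that node lies in at most $3k/2$ subtrees. A leaf lies in two. Thus every node
lies in at most $3K/2$.

The subtrees of the wires at a vertex $v$ intersect pairwise, and pairwise
intersecting subtrees of a tree have a common node (the Helly property). Place
$M_v$ at such a node. If $\deg v=\Delta\ge3$, that node is internal, so
$\Delta\le3k/2$. This gives $K\le k+\lfloor\Delta/3\rfloor$.

Root $D$ anywhere and visit its nodes, children first. At each node $t$ that
holds any tensors, multiply them into one and move it to the parent of $t$, if
there is one. We maintain two conditions, both true initially: every tensor has
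at most $K$ indices, and every tensor with index $e$ sits on $S_e$. Products
preserve the second condition.

While $t$ holds at least three tensors, take any three, with index sets
$I_1,I_2,I_3$. Their three possible products have index sets
\[
I_1\mathbin{\triangle}I_2,\qquad I_2\mathbin{\triangle}I_3,\qquad I_1\mathbin{\triangle}I_3 .
\]
Each index lies in none or two of these sets, and at most $3K/2$ distinct indices
occur at $t$. The three sizes therefore sum to at most $3K$. Form a product with
at most $K$ indices.

When two tensors remain, multiply them. The one tensor left at $t$ is now the
only one at or below $t$. If $t$ is the root, it is a scalar. Otherwise, each of
its indices $e$ is unsummed, so it also occurs on another tensor, which sits on
$S_e$ beyond the arc from $t$ to its parent. Since $S_e$ is connected and
contains $t$, it contains that arc. So the tensor has at most $k$ indices, and
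moving it preserves both conditions.

We have built a program in which no tensor has more than $K$ indices. By
Lemma~\ref{lem:path}, its tree has edge congestion at most $K$.
\end{proof}

\end{document}
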